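\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[margin=2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{open}[thm]{Open problem}

\newcommand{\UHAT}{\mathit{UHAT}}
\newcommand{\MUHAT}{\mathit{MUHAT}}
\newcommand{\PAIR}{\mathtt{PAIR}}

\title{Separation of unique hard attention transformers by the rank of their attention functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note compares unique hard attention transformer encoders (UHATs) by the rank of their attention functions, i.e.\ the dimension of their queries and keys. We work in the model with arbitrary positional encodings, arbitrary activation functions and exact real scores. For every $k\geq 2$, we show that some binary language is recognized in constant depth with one head of rank $k+3$ per layer, while $H$ heads of rank $k$ per layer require $\Omega(\log n/(\log H+\log\log n))$ layers on inputs of length $n$. This holds with and without future-masking, and for $\log n\leq H\leq n$ the bound is optimal up to a factor depending on $k$. In particular, no fixed rank suffices for all UHAT languages. The separating language is obtained non-constructively. With rank $4k+5$ in place of $k+3$, we give an explicit one, for which integer scores of $O(\log n)$ bits are enough.
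\end{abstract}

\tableofcontents

\section{Introduction}

The aim of this note is to find out whether a unique hard attention transformer can make up for low-dimensional queries and keys by using more layers or more heads. Our starting point is the notion of separable attention from Ryvkin's survey \cite{ryvkin}. An attention function is separable if it has the form
$$s(x,y)=f_1(x)g_1(y)+\dots+f_k(x)g_k(y)$$
for a constant $k$, which we will call the rank. Ryvkin shows that separable attention recognizes the same languages as bilinear attention. The constant $k$ may depend on the language.

One might hope to improve this to a normal form with a single value of $k$. Rank two is already enough for a position to fetch the content of any position whose address it knows, and whatever has been fetched can be processed by an arbitrary activation function. Rank two also covers $\mathtt{PALINDROMES}$ and all of first-order logic with order and unary numerical predicates (cf.\ Remark \ref{rem:low}).

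We will see that no such normal form exists. For every $k\geq 2$, rank $k+3$ recognizes in constant depth a language which rank $k$ does not. If between $\log n$ and $n$ heads per layer are available, rank $k$ cannot even save more than a constant factor in depth over the strategy of copying the whole input to the last position.

Our languages ask whether the input contains two items $p$ and $z$ in a given relation. A transformer solving this task has to let $p$ and $z$ meet somewhere, and it cannot afford to let all pairs meet. We show that for a transformer of rank $k$ the pairs which meet form a union of few relations, each given by an equality test and one halfspace in dimension $k$. Further layers increase the number of these relations, but not their dimension.

We then consider products of point--line incidence relations. A product of $k+1$ of them cannot be described in dimension $k$, even approximately. On the other hand, one more factor can be attached to any given description at the price of three dimensions. Attaching the factors one at a time, we must reach a relation for which rank $k$ fails and rank $k+3$ still works.

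\subsection{Literature overview}

The following articles are closest to our question:
\begin{itemize}
\item \cite{ryvkin} provides our model and the notion of separability. It also proves a depth hierarchy for unrestricted attention functions.
\item \cite{hahn, hao, barcelo} established the basic limitations of unique hard attention, namely fixability by small restrictions and strict containment in $AC^0$. These hold for all attention functions, so they do not distinguish between ranks. \cite{yang} characterized masked transformers with positional encodings of finite image. In that setting rank one suffices.
\item \cite{sanford, amsel} separate low from high rank for a single attention layer. The authors of \cite{amsel} also show that a second layer can overcome their separation on short inputs, and conjecture that depth does not suffice on long ones. Their conjecture concerns the approximation of a nearest neighbor function on real vectors. We prove an analogous statement for language recognition with hard attention, not the conjecture itself.
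\item \cite{kozachinskiy} proves lower bounds at infinite precision for one layer, and \cite{chen} for several future-masked layers of limited width and precision. Both treat softmax attention. Our bounds are specific to unique hard attention, but need neither masking nor a limit on width or precision.
\end{itemize}

Several of our tools are borrowed. The histories of Definition \ref{def:history} are the normal form of \cite{hao}. The layer-by-layer use of the switching lemma follows Beame and H\aa stad \cite{beamehastad}, and the idea of locating where a computation first notices a planted object is inspired by Rossman \cite{rossman}. Detecting a point--line incidence is known as Hopcroft's problem. We use the grid of Elekes \cite{elekes} and the standard lifting of incidences to halfspaces in dimension five (cf.\ \cite{erickson}). Imposing an equation by adding a large multiple of its square is a known device for sign-rank (cf.\ \cite[Lemma 2.3]{goos}).

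\subsection{New observations}

To our knowledge, the following results have not appeared before.
\begin{itemize}
\item Theorem \ref{thm:main} separates rank $k+3$ from rank $k$ for every $k\geq2$. The separating language is not explicit, and its transformer uses the freedom of the model to have arbitrary real-valued functions for each input length.
\item Theorem \ref{thm:explicit} gives an explicit language with the same lower bound. It is recognized with rank $4k+5$ and integer scores of $O(\log n)$ bits.
\item Both rest on Theorem \ref{thm:extract}, which extracts from a multi-layer transformer of rank $k$ a single relation of dimension $k$.
\end{itemize}

\section{Unique hard attention transformers of bounded rank}

In this section, we fix the model. We write $[n]=\{0,\dots,n-1\}$, and logarithms are to base two. Since the lower bounds allow the numbers of layers and heads to grow, we describe programs for one input length $n\geq 2$ at a time.

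\begin{definition}\label{def:program}
A \emph{program of rank $k$} for length $n$, with $L\geq1$ layers and $H\geq1$ heads, consists of the following data.
\begin{itemize}
\item Arbitrary sets $V[0],\dots,V[L]$ and an initialization $\{0,1\}\times[n]\to V[0]$. On a word $w\in\{0,1\}^n$, position $i$ starts with the image of $(w_i,i)$.
\item For each of the $H$ heads of layer $\ell$, an attention function $s(x,y)=\langle f(x),g(y)\rangle$ with arbitrary maps $f,g:V[\ell-1]\to\mathbb R^k$, a masking and a tie rule (leftmost or rightmost). The masking assigns to each position $i$ an interval $J(i)\subset[n]$. Position $i$ attends to the $j\in J(i)$ maximizing $s(x_i,x_j)$, where $x_i,x_j$ are the values after layer $\ell-1$.
\item For each layer $\ell$, an arbitrary activation function. It computes the new value in $V[\ell]$ from the old value of the position and the $H$ values attended to. A head with $J(i)=\emptyset$ supplies a dummy value $\bot$.
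\item An acceptance set in $V[L]$, which is tested at position $n-1$.
\end{itemize}
We call $f(x)$ a \emph{query vector} and $g(y)$ a \emph{key vector}. The \emph{cost} of the program is
$$\Lambda=(10^4\,H\log n)^{8L}.$$
\end{definition}

The cost is the combination of $H$ and $L$ which appears in our estimates. Intervals cover no masking, future- and past-masking (strict or not) and sliding windows. Different heads may use different maskings and tie rules.

\begin{definition}
A language over $\{0,1\}$ is in $\UHAT_k$ if there is a constant $L$ such that at every length it is recognized by a program of rank $k$ with $L$ layers, one head, rightmost ties and no masking. With strict future-masking $J(i)=[i]$ instead, we obtain $\MUHAT_k$.
\end{definition}

By storing $n$ and all earlier values at each position, one sees that such families of programs are the URASP programs of \cite{ryvkin} whose attention functions are separable with $k$ summands. Hence, by \cite[Theorem 4.3]{ryvkin}, over the binary alphabet we have $\UHAT=\bigcup_k\UHAT_k$ and $\MUHAT=\bigcup_k\MUHAT_k$.

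\begin{example}\label{ex:brute}
Every subset of $\{0,1\}^n$ is recognized with rank two, $H$ heads and $\lceil\log n/\log(H+1)\rceil$ layers. The score $2tj-j^2$ has rank two and is maximal at $j=t$. In layer $\ell$, we use it to let position $i$ read the positions $t=i-c(H+1)^{\ell-1}$ for $c=1,\dots,H$, as far as they exist. Afterwards position $i$ knows the last $(H+1)^\ell$ letters up to its own. In the end the last position knows the whole word. This works with and without strict future-masking.
\end{example}

\begin{remark}\label{rem:low}
Terms depending only on $i$ do not affect where $i$ attends, so the program for $\mathtt{PALINDROMES}$ in \cite[Example 2.4]{ryvkin} needs only rank two. By \cite{yang}, the languages of $FO_<(Mon)$ have masked programs whose binary scores depend only on $j$, i.e.\ have rank one. The simulation of masking in \cite[Theorem 4.9]{ryvkin} turns these into unmasked programs of rank two.
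\end{remark}

To avoid dealing with the sets $V[\ell]$, we keep track of everything a position has seen.

\begin{definition}\label{def:history}
The \emph{history} of position $i$ on the word $w$ is given by
$$h_i^0(w)=(i,w_i),\qquad h_i^\ell(w)=\big(h_i^{\ell-1}(w),h_{j_1}^{\ell-1}(w),\dots,h_{j_H}^{\ell-1}(w)\big),$$
where $j_1,\dots,j_H$ are the positions $i$ attends to in layer $\ell$. Heads with $J(i)=\emptyset$ contribute $\bot$.
\end{definition}

A history determines its position, the earlier histories of that position and the value computed there. Given a head of layer $\ell$ and a history of $i$ after layer $\ell-1$, we can therefore compare histories of two positions in $J(i)$, first by score and then by the tie rule. We say that the preferred one \emph{beats} the other.

\section{From relations to transformers and back}

In this section, we associate a language to each relation $R$. If $R$ is defined by a halfspace in dimension $k$, the language has a program of rank $k$ and constant depth. We then prove an approximate converse.

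\subsection{Simple relations}

\begin{definition}\label{def:simple}
Let $X$ be a finite set. A relation $R\subset X\times X$ is \emph{$k$-simple} if there are labels $\alpha,\beta:X\to\mathbb Z$ and functions $f_i,g_i:X\to\mathbb R$ such that $(p,z)\in R$ exactly when
$$\alpha(p)=\beta(z)\qquad\text{and}\qquad\Phi(p,z):=f_0(p)+g_0(z)+\sum_{i=1}^{k-1}f_i(p)g_i(z)>0.$$
It is \emph{$k$-simple without labels} if one can take $\alpha=\beta=0$.
\end{definition}

The definition is symmetric in $p$ and $z$. Intersecting with a product set $P\times Z$ preserves $k$-simplicity, since we can give the unwanted $p$ and the unwanted $z$ two new labels.

\begin{lem}\label{lem:interval}
Suppose that a vector $f(p)\in\mathbb R^k$, a number $\theta(p)$ and an interval $J(p)\subset[n]$ are given for each $p\in X$, and a vector $g(z)\in\mathbb R^k$ and a position $j(z)\in[n]$ for each $z\in X$. Then the relation
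$$j(z)\in J(p)\qquad\text{and}\qquad\langle f(p),g(z)\rangle>\theta(p)$$
is a union of at most $4(\log n+1)$ $k$-simple relations. The same is true with $\geq$ in place of $>$.
\end{lem}

\begin{proof}
As $X$ is finite, in both cases we can move $\theta$ slightly so that the relation stays the same and equality never occurs. We can then perturb $f$ so that its first coordinate never vanishes, and divide $f(p)$ and $\theta(p)$ by the absolute value of that coordinate. For the $p$ where it is now $1$, the inequality has the form $\Phi>0$ with $f_0=-\theta$. The same holds for the $p$ where it is $-1$, after negating the first coordinates of $f$ and $g$.

An interval is the union of its maximal dyadic subintervals $\{j:\lfloor j/2^e\rfloor=c\}$, and there are at most two of these for each integer $0\leq e\leq\log n$. Hence $j(z)\in J(p)$ is a union of at most $2(\log n+1)$ conditions of the form $\alpha(p)=\lfloor j(z)/2^e\rfloor$, where we put $\alpha(p)=-1$ for a missing subinterval.
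\end{proof}

\begin{definition}
Let $R,G\subset X\times X$ and $K\geq1$. We call $R$ a \emph{$K$-approximation} of $G$ if $|R|\leq K|G|$ and $|R\cap G|\geq|G|/K$.
\end{definition}

\subsection{Searching for a related pair}

Fix positive integers $C,\Delta,Q$ with $2Q(C\Delta+1)<n$ and an injective code $X\to[\Delta]^C$. A \emph{record} consists of $C$ blocks of $\Delta$ letters each, followed by one more position, its \emph{end}. It \emph{holds} $x\in X$ if every block contains a $1$ and the offsets of the rightmost $1$s in the blocks form the code of $x$. When we write $x$ into a record, we put exactly one $1$ into each block and a $0$ at the end. An \emph{empty} record consists of zeros.

\begin{definition}
We read a word of length $n$ as $Q$ \emph{key records}, followed by $Q$ \emph{query records}, followed by letters which are ignored. For $R\subset X\times X$, the word is in $\PAIR_n(R)$ if some query record holds an element $p$ and some key record holds an element $z$ with $(p,z)\in R$.
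\end{definition}

\begin{lem}\label{lem:upper}
Let $k\geq2$ and let $R$ be $k$-simple without labels. Then $\PAIR_n(R)$ is recognized by a program of rank $k$ with $C+2$ layers, one head and rightmost ties. The program works both without masking and with strict future-masking.
\end{lem}

\begin{proof}
We describe the layers in order.
\begin{itemize}
\item Number all blocks by $0,1,2,\dots$, and let $b(j)$ be the number of the block containing $j$, or $-1$ if there is none. The score
$$4t\,b(j)+\big(w_j-2b(j)^2\big)=2t^2-2(t-b(j))^2+w_j$$
has rank two. It selects the rightmost $1$ of block $t$, or a $0$ if this block has no $1$. So after $C$ layers the end of each record knows which element, if any, the record holds.
\item The end of a query record holding $p$ uses the query vector $(1,f_1(p),\dots,f_{k-1}(p))$. The end of a key record holding $z$ uses the key vector $(g_0(z),\dots,g_{k-1}(z))$. All other key vectors are $(-M,0,\dots,0)$ for a sufficiently large $M$. If any key record holds an element, $p$ thus finds a $z$ maximizing $\Phi(p,z)$ among those present. The position marks itself if it has found a $z$ with $(p,z)\in R$.
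\item The last position looks for a mark, using score $1$ for marked and $0$ for unmarked positions.
\end{itemize}
In each step the positions which matter lie strictly to the left of the attending position.
\end{proof}

\subsection{Where two records meet}\label{sec:meet}

Fix a program of rank $k$ and cost $\Lambda$, a word $w$, and in $w$ one empty query record and one empty key record. For $p,z\in X$, let $w^p$, $w^z$ and $w^{pz}$ be the words obtained by writing $p$ into this query record, $z$ into this key record, or both. We regard $w,w^p,w^z,w^{pz}$ as the corners of a square $\{0,1\}^2$.

A position $i$ is \emph{mixed} at layer $\ell$ if $h_i^\ell$, as a function on this square, depends on both coordinates. A mixed position stays mixed at later layers. We say that $p$ and $z$ \emph{meet} if some position is mixed at layer $L$. We also set
$$S_\ell(p)=\{i:h_i^\ell(w^p)\neq h_i^\ell(w)\},\qquad S'_\ell(z)=\{i:h_i^\ell(w^z)\neq h_i^\ell(w)\}.$$
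These sets grow with $\ell$, and we abbreviate $S=S_L$ and $S'=S'_L$.

\begin{lem}\label{lem:meet}
Let $P,Z\subset X$ be such that $|S(p)|\leq B$ for all $p\in P$ and $|S'(z)|\leq B$ for all $z\in Z$. Then the set of pairs in $P\times Z$ which meet is a union of at most $B^2\Lambda$ $k$-simple relations.
\end{lem}

\begin{proof}
Consider a head of some layer $\ell$ and a position $i\in S(p)$ with $J(i)\neq\emptyset$. Let $j^*$ be the position $i$ attends to on $w^p$. We say that $z$ \emph{disturbs} $p$ if, for some such choice and some $j\in S'_{\ell-1}(z)$, one of the following holds:
\begin{enumerate}
\item $j=j^*$.
\item $j\in J(i)$, and $h_j^{\ell-1}(w^z)$ beats $h_{j^*}^{\ell-1}(w^p)$ from the point of view of $h_i^{\ell-1}(w^p)$.
\end{enumerate}
Exchanging the roles of the two records defines when $p$ disturbs $z$. We claim that $p$ and $z$ meet if and only if $S(p)\cap S'(z)\neq\emptyset$ or one of them disturbs the other.

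Both directions use the following observation. If no position is mixed at layer $\ell$, then each history at that layer depends on at most one coordinate of the square, so
\begin{equation}\label{eq:split}
h_j^\ell(w^{pz})=\begin{cases}h_j^\ell(w^z)&\text{if }j\in S'_\ell(z),\\ h_j^\ell(w^p)&\text{otherwise.}\end{cases}
\end{equation}

Suppose first that $p$ and $z$ do not meet. Then $S(p)\cap S'(z)=\emptyset$, since a common element would be mixed. Let $i,j^*,j$ be as above. By \eqref{eq:split} at layer $L$, position $i$ has the same history on $w^p$ and $w^{pz}$. So it attends to $j^*$ on both words and finds the same history there. In contrast,
$$h_j^{\ell-1}(w^{pz})=h_j^{\ell-1}(w^z)\neq h_j^{\ell-1}(w)=h_j^{\ell-1}(w^p).$$
Hence $j\neq j^*$. Condition 2 fails as well, because otherwise $j$ would beat $j^*$ on $w^{pz}$. Thus $z$ does not disturb $p$, and by symmetry $p$ does not disturb $z$.

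Suppose conversely that $S(p)\cap S'(z)=\emptyset$ and neither disturbs the other. We show by induction that no position is mixed at layer $\ell$. For $\ell=0$ this holds because the two records are disjoint. For the step, we use \eqref{eq:split} at layer $\ell-1$ and distinguish three cases.
\begin{itemize}
\item Let $i\in S(p)$. Then $i\notin S'(z)$, so $h_i^\ell(w^z)=h_i^\ell(w)$. After layer $\ell-1$, the histories on $w^{pz}$ differ from those on $w^p$ only in $S'_{\ell-1}(z)$. For each head, this set contains neither $i$ nor $j^*$, and none of its visible members beats $j^*$ on $w^{pz}$. Hence $h_i^\ell(w^{pz})=h_i^\ell(w^p)$, and $h_i^\ell$ does not depend on the presence of $z$.
\item The case $i\in S'(z)$ is symmetric.
\item Let $i\notin S(p)\cup S'(z)$. For each head, $i$ attends on $w$, $w^p$ and $w^z$ to the same position $j^*$, and the histories of $i$ and of $j^*$ after layer $\ell-1$ do not vary among these words. By \eqref{eq:split}, they are also the same on $w^{pz}$. Every other visible position has on $w^{pz}$ its history from $w^p$ or from $w^z$, where it loses to $j^*$. So $h_i^\ell$ is constant on the square.
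\end{itemize}
This proves the claim.

It remains to count. For $a,b\leq B$, the condition that the $a$-th element of $S(p)$ is the $b$-th element of $S'(z)$ is an equality of labels, hence $k$-simple. For the disturbances, fix a layer $\ell$, a head and $a,b\leq B$. Let $i$ be the $a$-th element of $S(p)$ and $j$ the $b$-th element of $S'_{\ell-1}(z)$. We discard all $p$ and $z$ for which the required elements do not exist. Now $J(i)$, $j^*$, the query vector of $i$ and the winning score are functions of $p$ alone, while $j$ and its key vector are functions of $z$ alone.

Condition 1 is again an equality of labels. Condition 2 says that $j$ lies in $J(i)$ and has a larger score than $j^*$, or that $j$ lies in the part of $J(i)$ favored over $j^*$ by the tie rule and has at least the same score. By Lemma \ref{lem:interval}, this is a union of at most $8(\log n+1)$ $k$-simple relations. Counting both directions of disturbance, we get at most
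$$B^2\big(1+2LH(8\log n+9)\big)\leq 35\,B^2LH\log n\leq B^2\Lambda$$
relations, each of which we intersect with $P\times Z$.
\end{proof}

Note that the union equals the set of meeting pairs. So if few pairs meet, each of the simple relations is small. The next lemma will give us this situation on a random word. For $\xi\in\{0,1\}^r$, we write $\xi^a$ for $\xi$ with the variable $a$ flipped.

\begin{lem}\label{lem:sens}
Consider a program of cost $\Lambda\leq n$ and a map $W:\{0,1\}^r\to\{0,1\}^n$ with $r\leq n$, each letter of which is a constant or a conjunction of literals. Let $F=h_i^L\circ W$ for some position $i$. For uniformly random $\xi$, both of the following have expectation at most $\Lambda$:
\begin{enumerate}
\item the number of variables $a$ with $F(\xi)\neq F(\xi^a)$,
\item the number of pairs $\{a,b\}$ such that $F$ depends on both variables on the square $\{\xi,\xi^a,\xi^b,\xi^{ab}\}$.
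\end{enumerate}
\end{lem}

The proof does not involve the rank and is given in Appendix \ref{app}.

\subsection{Extracting a relation from a program}

\begin{thm}\label{thm:extract}
Let $G\subset X\times X$ have exactly $|X|/Q$ elements in each row and each column. Let $K\geq32$ satisfy $K^3\leq Q$ and $n\leq KQ$, and let $R$ be a $K$-approximation of $G$. If $\PAIR_n(R)$ is recognized by a program of rank $k$ and cost $\Lambda\leq K$, then $G$ has a $k$-simple $K^{17}$-approximation.
\end{thm}

\begin{proof}
Let $N=\lfloor Q/K^3\rfloor\geq Q/(2K^3)$. The assumptions give
\begin{equation}\label{eq:sizes}
\frac{|R|}{|X|^2}\leq\frac KQ,\qquad\frac{n\Lambda}{N}\leq2K^5,\qquad\frac{n\Lambda}{N^2}\leq\frac{4K^8}{Q}.
\end{equation}

\emph{A random rejected word.} Choose independently and uniformly elements $p_1,\dots,p_N,z_1,\dots,z_N\in X$, bits $\xi=(\xi_1,\dots,\xi_N,\xi'_1,\dots,\xi'_N)$ and indices $u,v\in\{1,\dots,N\}$. Starting from $0^n$, we build a word $W(\xi)$:
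\begin{itemize}
\item We write $z_j$ into the $j$-th key record if $\xi'_j=1$.
\item We write $p_i$ into the $i$-th query record if $\xi_i=1$ and $\xi'_j=0$ for all $j$ with $(p_i,z_j)\in R$.
\end{itemize}
By construction $W(\xi)\notin\PAIR_n(R)$. Since $2N\leq n$ and $\Lambda\leq n$, Lemma \ref{lem:sens} applies to $W$ for every choice of the $p_i$ and $z_j$.

We call \emph{context} the collection of all random choices other than $p:=p_u$, $z:=z_v$, $\xi_u$ and $\xi'_v$. Given the context, $p$ and $z$ are independent and uniform. The context determines the word $w$ obtained for $\xi_u=\xi'_v=0$. We use the notation of Section \ref{sec:meet} for this word, its $u$-th query record and its $v$-th key record.

Call $p$ \emph{quiet} if $(p,z_j)\notin R$ for all $j\neq v$, and $z$ \emph{quiet} if $(p_i,z)\notin R$ for all $i\neq u$. Each of them fails to be quiet with probability at most $NK/Q\leq K^{-2}$. If $p$ is quiet, setting $(\xi_u,\xi'_v)=(1,0)$ gives the word $w^p$. If $z$ is quiet, $(0,1)$ gives $w^z$. If both are quiet and $(p,z)\notin R$, then $(1,1)$ gives $w^{pz}$.

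\emph{Few positions change and few pairs meet.} We sum the bounds of Lemma \ref{lem:sens} over all $n$ positions. By the first bound, flipping $\xi_u$ changes on average at most $n\Lambda/N$ final histories. Conditioning on $\xi'_v=0$ at most doubles this. Arguing in the same way for $z$, we obtain
\begin{equation}\label{eq:first}
\mathbb E\big[\mathbf 1_{p\text{ quiet}}\,|S(p)|\big]\leq4K^5,\qquad\mathbb E\big[\mathbf 1_{z\text{ quiet}}\,|S'(z)|\big]\leq4K^5.
\end{equation}
As $(u,v)$ is one of $N^2$ pairs, the second bound yields
\begin{equation}\label{eq:second}
\Pr\big[p,z\text{ are quiet},\ (p,z)\notin R,\ p\text{ and }z\text{ meet}\big]\leq\frac{n\Lambda}{N^2}\leq\frac{4K^8}{Q}.
\end{equation}

\emph{Fixing the context.} Set $B=4K^7$. For a given context, let $P$ be the set of quiet $p$ with $|S(p)|\leq B$, and $Z$ the set of quiet $z$ with $|S'(z)|\leq B$. Let $\mathcal M$ be the set of pairs in $P\times Z$ which meet, and let
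$$\epsilon=\frac{|X\setminus P|+|X\setminus Z|}{|X|}.$$
By \eqref{eq:first} and Markov's inequality, $\mathbb E[\epsilon]\leq4K^{-2}$. By \eqref{eq:sizes}, \eqref{eq:second} and $|G|=|X|^2/Q$, we have $\mathbb E|\mathcal M|\leq(K+4K^8)|G|\leq5K^8|G|$. Using Markov's inequality again, we can fix a context with
$$\epsilon\leq12K^{-2}\leq\frac1{2K}\qquad\text{and}\qquad|\mathcal M|\leq15K^8|G|.$$

\emph{Related pairs meet.} Let $(p,z)\in R\cap(P\times Z)$. The program rejects $w^p$ and $w^z$, but accepts $w^{pz}$. So the last position is mixed, and $(p,z)\in\mathcal M$. Since all rows and columns of $G$ have the same size, at most $\epsilon|G|$ elements of $G$ lie outside $P\times Z$. Therefore
$$|\mathcal M\cap G|\geq|R\cap G|-\epsilon|G|\geq\frac{|G|}{2K}.$$
By Lemma \ref{lem:meet}, $\mathcal M$ is a union of at most $B^2\Lambda\leq16K^{15}$ $k$-simple relations. One of them contains at least $|G|/(32K^{16})\geq|G|/K^{17}$ elements of $G$. Being a subset of $\mathcal M$, it has at most $K^{17}|G|$ elements.
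\end{proof}

\section{A rank hierarchy}

In this section, we apply Theorem \ref{thm:extract} to products of incidence relations. For relations $R_1$ on $X_1$ and $R_2$ on $X_2$, we write $R_1\otimes R_2$ for the relation on $X_1\times X_2$ which requires $R_1$ in the first coordinate and $R_2$ in the second.

\subsection{Points and lines}\label{sec:points}

Let $d\geq2$, $m=2d^2$ and $Y=[d]\times[m]$. We read the left argument of a relation on $Y$ as a line $(a,b)$, and the right argument as a point $(x,y)$. We will use three relations:
$$I:\ y\equiv ax+b\pmod m,\qquad\quad I^+:\ y=ax+b,\qquad\quad E:\ y=b.$$
They have the following properties.
\begin{itemize}
\item Both $I$ and $E$ have exactly $d=|Y|/m$ elements in every row and every column.
\item We have $I^+\subset I$ and $|I^+|\geq|I|/2$, since $ax+b<m$ whenever $b<d^2$.
\item In $I$, two distinct points lie on at most one common line. Indeed, if $(a,b)$ and $(a',b')$ both pass through $(x,y)$ and $(x',y')$, then $m$ divides $(a-a')(x-x')$. This product has absolute value less than $m$, so it is zero. If $a=a'$ the lines coincide, and if $x=x'$ the points do.
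\end{itemize}

A \emph{random walk} is chosen as follows. We take $(p^0,z^0)\in I$ uniformly, and then independently a uniform line $p^1$ through $z^0$ and a uniform point $z^1$ on $p^0$. Its \emph{edges} are $(p^0,z^0)$, $(p^1,z^0)$ and $(p^0,z^1)$. Each of them is uniformly distributed on $I$.

For $T=1$ the next lemma is a case of the inequality of \cite{awm}. The induction is the one used for the box theorem of Erd\H os \cite{erdos}.

\begin{lem}\label{lem:walk}
Let $A$ be a subset of $I\times\dots\times I$ ($T$ factors) of density $\mu$, and let $F_1,\dots,F_T$ be the edge sets of $T$ independent random walks. Then $F_1\times\dots\times F_T\subset A$ with probability at least $\mu^{3^T}$.
\end{lem}

\begin{proof}
Let $T=1$. Write $r(p)$ and $c(z)$ for the fractions of the $d$ incidences of $p$ and of $z$ which lie in $A$. The probability in question is $|I|^{-1}\sum_{(p,z)\in A}r(p)c(z)$. By H\"older's inequality,
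$$|A|^3\leq\Big(\sum_{(p,z)\in A}r(p)c(z)\Big)\Big(\sum_{(p,z)\in A}\frac1{r(p)}\Big)\Big(\sum_{(p,z)\in A}\frac1{c(z)}\Big).$$
Each of the last two sums is at most $d|Y|=|I|$, which gives the claim.

For $T>1$, let $A'$ be the random set of $(T-1)$-tuples $e$ with $\{e\}\times F_T\subset A$. Applying the case $T=1$ to each fiber and using convexity, we see that $A'$ has expected density at least $\mu^3$. The induction hypothesis for $A'$ and convexity once more give the bound $(\mu^3)^{3^{T-1}}$.
\end{proof}

\begin{lem}\label{lem:shatter}
Let $T=k+1$ and $d>2\cdot4^TK^{3^T+1}$. Then $I^{\otimes T}$ has no $k$-simple $K$-approximation.
\end{lem}

\begin{proof}
Let $R$ be a $K$-approximation of $I^{\otimes T}$. Choose an independent random walk in each of the $T$ coordinates. For $\sigma\subset\{1,\dots,T\}$, let $p^\sigma$ be the tuple using the line $p^1$ in the coordinates from $\sigma$ and the line $p^0$ in the others. Define tuples of points $z^\tau$ in the same way. We claim that with positive probability
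\begin{equation}\label{eq:disj}
(p^\sigma,z^\tau)\in R\iff\sigma\cap\tau=\emptyset\qquad\text{for all }\sigma,\tau.
\end{equation}

If $\sigma\cap\tau=\emptyset$, every coordinate of $(p^\sigma,z^\tau)$ is an edge of its walk. By Lemma \ref{lem:walk} for $A=R\cap I^{\otimes T}$, all these pairs lie in $R$ with probability at least $K^{-3^T}$.

A single walk has $|I|d^2$ equally likely outcomes, and at most $2d$ of them have prescribed ends $(p^1,z^1)$. Indeed, there are $d$ choices of $z^0$ on $p^1$. Each leaves at most one choice of $p^0$, except for $z^0=z^1$, which leaves $d$. So if $\sigma\cap\tau\neq\emptyset$, the pair $(p^\sigma,z^\tau)$ takes any given value with probability at most $(2/d)|I|^{-T}$, and lies in $R$ with probability at most $2K/d$. Since $4^T\cdot2K/d<K^{-3^T}$, the claim follows.

Fix walks satisfying \eqref{eq:disj} and suppose that $R$ is $k$-simple. Every $p^\sigma$ is related to $z^\emptyset$ and every $z^\tau$ to $p^\emptyset$, so all their labels agree. Hence $\Phi(p^\sigma,z^\tau)>0$ exactly when $\sigma\cap\tau=\emptyset$.

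Let $\tau$ range over the $k+2$ sets $\emptyset,\{1\},\dots,\{T\}$, and write $g=(g_0,\dots,g_{k-1})$. The vectors $g(z^\tau)\in\mathbb R^k$ are affinely dependent, so there are numbers $\lambda_\tau$, not all zero, with $\sum\lambda_\tau=0$ and $\sum\lambda_\tau g(z^\tau)=0$. We may assume $\lambda_\emptyset\geq0$. Put $\sigma=\{i:\lambda_{\{i\}}<0\}$. As $\Phi(p^\sigma,z)$ is an affine function of $g(z)$, we have
$$\sum_\tau\lambda_\tau\Phi(p^\sigma,z^\tau)=0.$$
But the summands with $\lambda_\tau>0$ are positive, there is at least one of them, and all others are non-negative. This is a contradiction.
\end{proof}

\subsection{One more factor costs three dimensions}

To impose $y=ax+b$ on top of an inequality $\Phi>0$, one can subtract a large multiple of $(y-ax-b)^2$ from $\Phi$. This adds four products. We save one of them, and remove the labels as well, by moving part of the old relation into the square.

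\begin{lem}\label{lem:three}
If $k\geq2$ and $R$ is $k$-simple, then $R\otimes I^+$ is $(k+3)$-simple without labels.
\end{lem}

\begin{proof}
Let $R$ be given as in Definition \ref{def:simple}, and let $M$ be an integer larger than all values of $|y-ax-b|$. For $\eta>0$ set
$$\tilde b=b+M\alpha(p)+\eta f_1(p),\qquad\tilde y=y+M\beta(z)+\eta g_1(z),$$
$$\Psi=-\frac{(\tilde y-ax-\tilde b)^2}{2\eta^2}+\frac{f_1(p)^2+g_1(z)^2}{2}+f_0(p)+g_0(z)+\sum_{i=2}^{k-1}f_i(p)g_i(z).$$
We have $\tilde y-ax-\tilde b=e+\eta(g_1(z)-f_1(p))$, where
$$e=y-ax-b+M(\beta(z)-\alpha(p)).$$
The integer $e$ vanishes exactly when $y=ax+b$ and $\alpha(p)=\beta(z)$. In that case the first two terms of $\Psi$ add up to $f_1(p)g_1(z)$, so $\Psi=\Phi(p,z)$. If $e\neq0$, then $\Psi\to-\infty$ as $\eta\to0$. There are only finitely many arguments, so for small $\eta$ the inequality $\Psi>0$ defines $R\otimes I^+$. Finally,
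$$(\tilde y-ax-\tilde b)^2=\tilde b^2+\tilde y^2+a^2\cdot x^2-2a\cdot(x\tilde y)-2\tilde b\cdot\tilde y+2(a\tilde b)\cdot x.$$
Apart from terms depending on one side only, $\Psi$ thus consists of $4+(k-2)=k+2$ products, as required.
\end{proof}

For $0\leq t\leq T$, we consider on $X=Y^T$ the relation
$$G_t=I^{\otimes t}\otimes E^{\otimes(T-t)}.$$
The factors $E$ ensure that for every $t$ each row and column has $|X|/m^T$ elements. This will allow us to use the same input length for all $t$.

\begin{lem}\label{lem:step}
Let $k\geq2$, $K\geq2$ and $t<T$. If $G_t$ has a $k$-simple $K$-approximation, then $G_{t+1}$ has a $K^3$-approximation which is $(k+3)$-simple without labels.
\end{lem}

\begin{proof}
Moving coordinate $t+1$ to the end, we write $G_t=G'\otimes E$ and $G_{t+1}=G'\otimes I$. Let $R$ be the given approximation. For $e\in E$, let $R_e$ be the relation on $Y^{T-1}$ obtained from $R$ by fixing the last coordinate to the line and the point of $e$. It is again $k$-simple.

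For uniform $e\in E$, the mean of $|R_e|$ is at most $K|G'|$, and the mean of $|R_e\cap G'|$ is at least $|G'|/K$. The $e$ with $|R_e|>2K^2|G'|$ make up a fraction of at most $1/(2K)$, so they contribute at most $|G'|/(2K)$ to the second mean. Hence some $e$ satisfies
$$|R_e|\leq2K^2|G'|\qquad\text{and}\qquad|R_e\cap G'|\geq\frac{|G'|}{2K}.$$
The relation $R_e\otimes I^+$ has at most $2K^2|G_{t+1}|$ elements, of which at least $|G_{t+1}|/(4K)$ lie in $G_{t+1}$. It is therefore a $K^3$-approximation, and by Lemma \ref{lem:three} it has the required form.
\end{proof}

\subsection{Higher rank improves expressivity}

\begin{thm}\label{thm:main}
For every $k\geq2$ there are a constant $\gamma>0$ and a language in $\UHAT_{k+3}\cap\MUHAT_{k+3}$ with the following property. For all sufficiently large $n$, every program of rank $k$ with $L$ layers and $H$ heads which recognizes it at length $n$ satisfies
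\begin{equation}\label{eq:main}
L>\frac{\gamma\log n}{8\log(10^4H\log n)}.
\end{equation}
\end{thm}

\begin{proof}
Inequality \eqref{eq:main} says that the cost exceeds $n^\gamma$. We choose the constants
$$T=k+1,\qquad\gamma=\frac1{5T\cdot51^T(3^T+1)},\qquad C=\frac8\gamma,$$
and for each $n$ the parameters
$$d=\big\lfloor n^{(1-\gamma/2)/(2T)}\big\rfloor,\qquad Q=m^T=(2d^2)^T,\qquad\Delta=\lceil n^{\gamma/4}\rceil,\qquad K_t=n^{\gamma\cdot51^t}.$$
Then $Q=\Theta(n^{1-\gamma/2})$, and for large $n$ the following hold.
\begin{itemize}
\item We have $|X|=(2d^3)^T\leq n^2\leq\Delta^C$. We code the elements of $X=Y^T$ by writing their lexicographic index in base $\Delta$.
\item The records fit into the word, since $2Q(C\Delta+1)=O(n^{1-\gamma/4})$.
\item We have $d\geq n^{1/(4T)}>2\cdot4^Tn^{1/(5T)}=2\cdot4^TK_T^{3^T+1}$.
\item We have $K_0\geq32$, $n\leq K_0Q$ and $K_T\leq Q$. So the numerical conditions of Theorem \ref{thm:extract} hold whenever $K\geq K_0$ and $K^3\leq K_T$.
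\end{itemize}

Fix such an $n$. Let $t\leq T$ be the largest index for which $G_t$ has a $k$-simple $K_t$-approximation. It exists because $G_0$ is itself an equality of labels. By Lemma \ref{lem:shatter} we have $t<T$. Lemma \ref{lem:step} now gives a $K_t^3$-approximation $R_n$ of $G_{t+1}$ which is $(k+3)$-simple without labels.

Our language is the union of the sets $\PAIR_n(R_n)$ over all these $n$. By Lemma \ref{lem:upper} it lies in $\UHAT_{k+3}$ and in $\MUHAT_{k+3}$, since the number $C+2$ of layers does not depend on $n$.

Suppose that a program of rank $k$ and cost at most $n^\gamma=K_0$ recognizes $\PAIR_n(R_n)$. We apply Theorem \ref{thm:extract} to $G_{t+1}$ with $K=K_t^3$, which is allowed because $K_t^9\leq K_T$. It yields a $k$-simple approximation of $G_{t+1}$ with parameter $K_t^{51}=K_{t+1}$. This contradicts the maximality of $t$.
\end{proof}

The proof does not tell us at which $t$ the process stops, or how much precision $R_n$ needs. If we use all $T$ factors at once, we get an explicit language. With the parameters and the code above, let $\mathtt{INCIDENCE}_k$ be the union of the sets $\PAIR_n\big((I^+)^{\otimes T}\big)$ for large $n$. Its words list $(k+1)$-tuples of points and $(k+1)$-tuples of lines, such that for some tuple of each kind the $i$-th point lies on the $i$-th line for all $i$.

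\begin{thm}\label{thm:explicit}
For $k\geq2$, the language $\mathtt{INCIDENCE}_k$ lies in $\UHAT_{4k+5}\cap\MUHAT_{4k+5}$, by programs whose query and key vectors consist of integers with $O(\log n)$ bits. For all sufficiently large $n$, every program of rank $k$ recognizing it at length $n$ satisfies \eqref{eq:main}.
\end{thm}

\begin{proof}
The relation $(I^+)^{\otimes T}$ is defined by $1-\sum_{i=1}^T(y_i-a_ix_i-b_i)^2>0$. Each square contributes four products, so it is $(4T+1)$-simple without labels, and $4T+1=4k+5$. All numbers in the program of Lemma \ref{lem:upper} can then be taken to be integers of size polynomial in $n$.

The same relation is a $2^T$-approximation of $G_T$, hence a $K_0$-approximation for large $n$. By Theorem \ref{thm:extract}, a program of rank $k$ and cost at most $K_0$ would give a $k$-simple $K_0^{17}$-approximation of $G_T$. Since $K_0^{17}\leq K_T$, this is excluded by Lemma \ref{lem:shatter}.
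\end{proof}

\subsection{Summary}

The right-hand side of \eqref{eq:main} is unbounded for $H=1$, so Theorem \ref{thm:main} gives:

\begin{cor}
For every $k\geq2$, some language in $\UHAT_{k+3}\cap\MUHAT_{k+3}$ lies neither in $\UHAT_k$ nor in $\MUHAT_k$. In particular,
$$\begin{array}{ccccccccc}
\UHAT_2&\subsetneq&\UHAT_5&\subsetneq&\UHAT_8&\subsetneq&\cdots&\subsetneq&\UHAT,\\[4pt]
\MUHAT_2&\subsetneq&\MUHAT_5&\subsetneq&\MUHAT_8&\subsetneq&\cdots&\subsetneq&\MUHAT.
\end{array}$$
\end{cor}

Let us compare the lower bound \eqref{eq:main} with the brute force program of Example \ref{ex:brute}. For the languages of Theorems \ref{thm:main} and \ref{thm:explicit}, programs of rank $k$ behave as follows, with constants depending on $k$.
\begin{itemize}
\item With $\log n\leq H\leq n$ heads, the least number of layers is $\Theta(\log n/\log H)$.
\item With a constant number $L$ of layers, the least number of heads is $n^{\Theta(1/L)}$.
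\item With one head, the least number of layers lies between $\Omega(\log n/\log\log n)$ and $\lceil\log n\rceil$.
\end{itemize}

Our arguments leave the following questions unanswered:

\begin{open}~
\begin{itemize}
\item Is $\UHAT_k\neq\UHAT_{k+1}$ for every $k$? From $k=2$ on, at least one of any three consecutive inclusions is strict.
\item Is there an explicit language separating rank $k+O(1)$ from rank $k$?
\item Does a single head of rank $k$ need $\Omega(\log n)$ layers for $\mathtt{INCIDENCE}_k$?
\end{itemize}
\end{open}

\appendix

\section{Background on random restrictions}\label{app}

\subsection{The switching lemma}

A \emph{$q$-random restriction} leaves each Boolean variable free with probability $q$ and otherwise sets it to a uniform bit, independently for all variables. A \emph{decision list of width $\omega$} is a finite sequence of conjunctions of at most $\omega$ literals, each with an output, together with a default output. Its value is the output of the first satisfied conjunction, or the default if there is none. The outputs may lie in any set. A decision tree of depth $\omega$ gives a decision list of width $\omega$, with one conjunction per leaf.

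The \emph{canonical tree} of a sequence of conjunctions under a restriction works as follows. It takes the first conjunction not yet falsified and queries its unset variables. It stops if this conjunction is satisfied, and otherwise repeats until no conjunction is left.

\begin{thm}[H\aa stad \cite{hastad}, in the form of {\cite[Lemma 1]{thapen}}]\label{thm:switch}
Let $q<1/9$ and $D>0$. For a sequence of conjunctions of at most $\omega$ literals, the canonical tree under a $q$-random restriction has depth at least $D$ with probability at most $(9q\omega)^D$.
\end{thm}

The canonical tree identifies the first satisfied conjunction. It therefore computes the restricted decision list, whatever its outputs are.

\subsection{Sensitivity of histories}

\begin{proof}[Proof of Lemma \ref{lem:sens}]
Let $D=\lceil\log n\rceil$ and $q=1/(2304(H+1)D)$. By Theorem \ref{thm:switch}, a $q$-random restriction turns a decision list of width at most $(H+1)D$ into a decision tree of depth at most $D$, except with probability $2^{-8D}$. We apply $2L+1$ independent such restrictions in a row, and keep all histories computable by trees of depth at most $D$.
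\begin{itemize}
\item A conjunction of literals is a decision list of width one, which looks for a false literal. So the first restriction takes care of the $n$ functions $h_j^0\circ W$.
\item Suppose that all histories after layer $\ell-1$ have trees of depth at most $D$. Fix a position $j$, one of the at most $2^D$ histories it can have, and a head of layer $\ell$. Sort the leaves of the trees of all positions in $J(j)$ by decreasing score, and then by the tie rule. This is a decision list of width $D$, which outputs the history attended to whenever $j$ has the fixed history. One restriction turns all these lists into trees of depth at most $D$.
\item Now $h_j^\ell\circ W$ has a tree of depth at most $(H+1)D$, which first finds the old history of $j$ and then evaluates the $H$ heads. One more restriction brings the depth back to at most $D$.
\end{itemize}
Since $H,L\leq\Lambda\leq n\leq2^D$, we have used at most $n+L(n2^DH+n)\leq3\cdot2^{4D}$ lists. Each of them is determined before its restriction is drawn. So the process fails with probability at most $3\cdot2^{-4D}\leq3n^{-4}$.

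In the end each variable is free with probability $\pi=q^{2L+1}$, independently of the others. Assigning uniform bits to the free variables gives a uniform $\xi$, which is independent of the set of free variables.

Suppose that the process has succeeded, and consider the tree of $F$. A free variable $a$ with $F(\xi)\neq F(\xi^a)$ is queried on the path of $\xi$, so there are at most $D$ of them. If $F$ depends on both free variables $a$ and $b$ on their square, then one of them, say $a$, is queried on the path of $\xi$. Moreover $b$ is queried on the path of $\xi$ or of $\xi^a$, as otherwise $F$ would not depend on $b$ on the square. So there are at most $2D^2$ such pairs.

Let $e_1$ and $e_2$ be the two expectations in the lemma. Counting only free variables and free pairs, we obtain
$$\pi e_1\leq D+n\cdot3n^{-4},\qquad\pi^2e_2\leq2D^2+n^2\cdot3n^{-4}.$$
Hence $e_1,e_2\leq3D^2\pi^{-2}$. With $A=10^4H\log n$ we have $1/q\leq A$ and $3D^2\leq A^2$, so both are at most $A^{4L+4}\leq\Lambda$.
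\end{proof}

\end{document}
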